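# Updating Credal Networks is Coherently Approximable in Polynomial Time, but Only from the Outside

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior bounds in credal networks of bounded treewidth and bounded number of states admit a fully polynomial-time approximation scheme. The scheme treats each query on its own, and its answers to different queries may contradict one another. We ask whether approximate answers can be *coherent*, that is, whether they can all be the exact answers for a single credal set. We give a deterministic fully polynomial-time approximation scheme with this property. It rests on a new joint model that contains the strong extension, is within a factor $1+\epsilon$ of it on every conditional probability, and satisfies the Markov condition under epistemic irrelevance. In this model, $t$ bits of a posterior expectation can be computed in time polynomial in the input size, $1/\epsilon$ and $t$. We also show that, unless P=NP, no tractable and accurate model can reproduce the assessments of the network, or consist of Bayesian networks over the same graph. In particular, no polynomial-time inner approximation within a constant factor is coherent, even for singly connected networks with ternary variables.

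*Keywords:* Probabilistic graphical models, credal networks, coherence, approximation scheme, computational complexity.

## 1. Introduction

A credal network [7] attaches a set of conditional probability tables to each node of a directed acyclic graph (DAG). Picking one table per node gives a Bayesian network, and the convex hull of the resulting distributions is called the *strong extension*. To update the network is to compute the lower and upper posterior probability of an event over this set. Mauá and Cozman [13] survey the subject.

Exact updating is efficient in singly connected networks with binary variables [10], and NP-hard once ternary variables are allowed [14]. When the number of states is unbounded, even approximation is hard [5]. The main positive result is due to Mauá, de Campos and Zaffalon [15], who gave a fully polynomial-time approximation scheme (FPTAS) for networks of bounded treewidth and bounded number of states. Their scheme is an *inner* approximation: for an upper probability $\overline p$, it returns a number between $\overline p/(1+\epsilon)$ and $\overline p$.

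This guarantee concerns one query at a time, whereas the theory of imprecise probability is founded on the *coherence* of many assessments taken together [19]. Suppose that both states of a binary variable have probability interval $[0.49,0.51]$. With $\epsilon=0.1$, the guarantee allows us to report an upper probability of $0.49$ for each state. An agent who sells both bets at these prices collects $0.98$ and pays $1$.

Widening the answers prevents such a sure loss, but it does not restore coherence. For the precise distribution $(0.9,0.05,0.05)$, widening by a factor $1.1$ gives upper probability $0.055$ to each rare state. This implies a lower probability of $0.89$ for the first state, yet the widened answer is about $0.82$. There are exponentially many constraints of this kind, and some are very rigid. If two queries differ only by an observation of conditional probability $1-2^{-n}$, their answers must agree to about $n$ bits, although each is accurate only to about $\log(1/\epsilon)$ bits.

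We therefore ask: *can an FPTAS answer all queries as if it were performing exact inference in one credal set?*

To our knowledge, this question has not been considered before. Existing methods offer accuracy or coherence, but not both, except where exact inference is already efficient (Table 1). De Cooman et al. [6] perform exact inference in a larger model for trees. Wijk et al. [20] compute exact upper marginals of a relaxed network. In neither case can the error relative to the strong extension be made as small as desired. Coherent outer approximations of explicitly listed lower probabilities are studied by Montes et al. [16], but here such a list would be exponentially long. The tension between coherence and tractability also arises in combinatorial prediction markets [12], and it leads Benavoli et al. [2] to weaken coherence itself.

| algorithm | networks | error factor | side | coherent |
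|---|---|---|---|---|
| 2U [10] | singly connected, binary | $1$ | exact | yes |
| epistemic propagation [6] | trees | no guarantee | outer | yes |
| ApproxLP [1] | any | no guarantee | inner | no guarantee |
| FPTAS [15] | bounded treewidth and states | $1+\epsilon$ | inner | no, unless P=NP (Corollary 13) |
| Theorem 10 | bounded treewidth and states | $1+\epsilon$ | outer | yes |

Table 1: Accuracy and coherence of some algorithms for updating strong extensions.

In this paper we answer the question. We define the *soft extension* of a credal network, a credal set that contains the strong extension and is as close to it as we wish. It satisfies the Markov condition under epistemic irrelevance exactly. Its posterior expectations can be computed to $t$ bits in time polynomial in $t$, a task that is NP-hard for the strong extension. From it we obtain an FPTAS whose rational outputs are exactly the posterior bounds of one polytope.

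We then show that two features of the construction are unavoidable unless P=NP. A tractable and accurate model must overestimate some of the probabilities written in the input, and it cannot be generated by Bayesian networks over the given DAG. The first fact rules out coherent inner approximations. The second rules out rounding or enlarging the local sets and then solving the new network exactly.

Several ingredients are borrowed. Pairs of potentials and their grouping on a logarithmic grid come from [15]. Summarizing a group by its moments is the idea of the fast multipole method [11], and sums of powers over all choices appear in Blondel and Nesterov's work on matrix products [3]. Obtaining consistency by optimizing exactly over a modified feasible set is familiar from truthful mechanism design [9]. Our reductions extend a chain construction of Mauá et al. [14].

Section 2 collects the basic tools, and Section 3 defines credal networks and coherent approximation. The soft extension and its inference algorithm are presented in Section 4, the coherent FPTAS in Section 5, and the hardness results in Section 6. Section 7 concludes.

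## 2. Background

In this section we recall the duality between credal sets and cones of gambles, and develop a form of variable elimination that compresses sets of potentials without discarding their elements.

### 2.1. Credal Sets and Gambles

Let $\Omega$ be a finite set. A *gamble* is a function $g:\Omega\to\mathbb R$, with positive part $g^+\triangleq\max(g,0)$ and negative part $g^-\triangleq\max(-g,0)$. We write $I_A$ for the indicator of an event $A$. For $p:\Omega\to[0,\infty)$ we write $p[g]\triangleq\sum_{\mathbf x}p(\mathbf x)g(\mathbf x)$ and $p(A)\triangleq p[I_A]$. A *credal set* is a nonempty closed convex set of probability mass functions.

We use two standard consequences of the separation theorem (see [19]).

**(D1)** If a mass function $p$ is not in a credal set $M$, there is a gamble $g$ with $p[g]<0$ and $p'[g]\ge0$ for all $p'\in M$.

**(D2)** Let $\mathcal D$ be a closed convex cone that contains the nonnegative gambles but not the constant $-1$. The mass functions that give nonnegative expectation to all of $\mathcal D$ form a credal set $M$, and $\mathcal D=\{g:p[g]\ge0\text{ for all }p\in M\}$.

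We measure closeness by density ratios [8]. For a credal set $S$ and $\epsilon>0$, let $S_\epsilon$ be the set of mass functions $p$ such that

$$c\,p'\le p\le(1+\epsilon)\,c\,p'\qquad\text{for some }p'\in S\text{ and }c>0 .$$

This is again a credal set. Such $p$ and $p'$ have the same support, and all their conditional probabilities agree within a factor $1+\epsilon$. Call a gamble $g$ *$\epsilon$-safe* if $p'[g^+]\ge(1+\epsilon)p'[g^-]$ for all $p'\in S$.

**Lemma 1.** *A mass function that gives nonnegative expectation to every $\epsilon$-safe gamble belongs to $S_\epsilon$.*

*Proof.* Let $p\notin S_\epsilon$, and let $g$ separate $p$ from $S_\epsilon$ as in (D1). Take any $p'\in S$, multiply it by $1+\epsilon$ wherever $g<0$, and normalize. The result lies in $S_\epsilon$, so $p'[g^+]\ge(1+\epsilon)p'[g^-]$. Hence $g$ is $\epsilon$-safe, while $p[g]<0$. □

### 2.2. Pairs of Potentials

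A *potential* over a set of variables is a nonnegative function of their configurations. Combination $\times$ is pointwise multiplication, and marginalization $\downarrow$ sums variables out. As in [15], we work with pairs of potentials over the same variables, on which both operations act componentwise.

Consider pairs $\phi_1,\dots,\phi_n$, and join two variables whenever they occur in a common pair. Throughout this section, the treewidth of this graph and the number of states per variable are bounded by constants. An elimination ordering of bounded width can be found efficiently [4]. It yields an *elimination expression* for $(\phi_1\times\dots\times\phi_n)^{\downarrow\emptyset}$, which uses each $\phi_i$ once and consists of marginalizations and $n-1$ binary combinations. Every intermediate potential has at most $\omega$ entries, for a constant $\omega$.

For $\alpha>1$, two pairs are *$\alpha$-equivalent* if corresponding entries are either both zero, or both positive with the same value of $\lfloor\log_\alpha(\cdot)\rfloor$ [15]. Equivalent pairs agree entrywise within a factor $\alpha$.

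### 2.3. Cells and Moments

Now replace each $\phi_i$ by a finite list $\Psi_i$ of rational pairs over the same variables, with repetitions allowed. A *selection* $\sigma$ picks one item from each list. Its *outcome* is the pair of numbers $(u_\sigma,v_\sigma)$ to which the elimination expression evaluates. Selections and outcomes of a subexpression are defined in the same way, the outcomes then being pairs of potentials.

The scheme of [15] keeps one pair from each equivalence class and forgets the others. We also keep power sums of the others. A *cell* is a nonempty set of selections of a subexpression. Its *summary of degree $d$* consists of:

- a *representative*, which is the outcome of one of its members;
- its *moments*, one for each monomial of degree at most $d$ in the entries of a pair, equal to the sum of that monomial over the outcomes of all members.

Algorithm 1 manipulates only summaries. The cells themselves are never listed.

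> **Algorithm 1:** Variable Elimination with Moments
>
> **input:** lists $\Psi_1,\dots,\Psi_n$, an elimination expression, $\alpha>1$, a degree $d$
> **output:** the summaries of the cells of a partition of the selections
>
> Give each item of each list its own cell;
> **for** each operation of the expression, from the inside out, **do**
> &emsp;**if** it is a marginalization **then**
> &emsp;&emsp;Keep the cells, marginalize their representatives, and update their moments;
> &emsp;**else**
> &emsp;&emsp;Form the Cartesian product of each cell of one operand with each cell of the other, combining representatives and multiplying moments;
> &emsp;&emsp;Merge cells with $\alpha$-equivalent representatives, keeping one representative and adding moments;
> **return** the summaries at the last operation;

**Proposition 2.** *Let $1/\eta$ and $d$ be positive integers. With $\alpha=1+\eta/(2n)$, Algorithm 1 runs in time polynomial in $1/\eta$, $d$ and the size of the lists, and it computes all moments exactly. If $\sigma$ belongs to an output cell with representative $(u_0,v_0)$, then*

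$$|u_\sigma-u_0|\le\eta u_0\qquad\text{and}\qquad|v_\sigma-v_0|\le\eta v_0 .$$

*Proof.* We first check the moment updates. Marginalization is linear, so a monomial in the new entries expands into a polynomial of the same degree in the old entries. Each new moment is thus a linear combination of old moments. A monomial of degree at most $d$ in the entries of $\phi\times\phi'$ is a monomial in $\phi$ times a monomial in $\phi'$, each of degree at most $d$. Its sum over a product of two cells is therefore a product of two known moments. Moments of disjoint cells add.

Next, we claim that in a subexpression with $j$ combinations, every outcome agrees entrywise with the representative of its cell within a factor $\alpha^j$. This follows by induction: marginalization preserves such a factor, combination multiplies the factors of the operands, and merging contributes one more factor $\alpha$. The stated inequalities follow from $\alpha^{n-1}\le e^{\eta/2}\le1+\eta$.

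Finally, let $L$ be the size of the lists in bits, and let $\Delta\le2^L$ be the product of their denominators. Every entry of every outcome is an integer multiple of $1/\Delta$ and is at most $2^{2L}$. Since $\log_2\alpha\ge\alpha-1$, at most $(3+6nL/\eta)^{2\omega}$ cells remain after merging. Each cell has at most $(d+1)^{2\omega}$ moments. Each moment is an integer multiple of $\Delta^{-d}$ and is at most $2^{L+2Ld}$. Equivalence classes are found by comparing entries with polynomially many powers of $\alpha$. Hence the number of operations and the length of their operands are polynomial. □

## 3. Credal Networks

In this section we fix the notation for credal networks and state the problem.

### 3.1. Definitions

An *extensively specified credal network* consists of a DAG $\mathcal G$ over a finite set of variables and, for each variable $X$, a finite nonempty set $K_X$ of rational tables for $X$ given its parents. The *family* of $X$ consists of $X$ and its parents. The treewidth of the network is that of the graph in which every family is a clique. From now on, $\Omega$ is the set of configurations of all the variables.

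A *selection* $\sigma$ picks one table from each $K_X$, and $p_\sigma$ is the product of the chosen tables. The *strong extension* $S$ is the convex hull of the mass functions $p_\sigma$. We also use the unnormalized measure

$$\pi\triangleq\sum_\sigma p_\sigma=\prod_X\Big(\sum_{k\in K_X}k\Big).$$

An event $A$ is *possible* if $\pi(A)>0$.

Let $b$ be the size of the network in bits, with numerators and denominators written in binary. There are at most $2^b$ selections, and every nonzero value of a $p_\sigma$ is at least $2^{-b}$.

All algorithms below assume bounded treewidth and a bounded number of states per variable. They also apply to separately specified networks whose local sets are given by their vertices. Indeed, a variable has boundedly many parent configurations, so all its tables can be listed in polynomial time.

### 3.2. Belief Updating

A *query* $(\mathbf q,\mathbf e)$ consists of a state $\mathbf q$ of a variable $Q$ and a possible configuration $\mathbf e$ of some other variables, perhaps none. For a credal set $M$ in which some element gives $\mathbf e$ positive probability, let

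$$\overline p_M(\mathbf q|\mathbf e)\triangleq\sup\{p(\mathbf q|\mathbf e):p\in M,\ p(\mathbf e)>0\},$$

and define $\underline p_M(\mathbf q|\mathbf e)$ with the infimum. This is regular extension [19]. It agrees with the task in [15], where $p(\mathbf e)>0$ is assumed for all $p\in S$. If $S\subseteq M\subseteq S_\epsilon$, then for every query

$$\overline p_S\le\overline p_M\le(1+\epsilon)\,\overline p_S
\qquad\text{and}\qquad
\underline p_S/(1+\epsilon)\le\underline p_M\le\underline p_S. \tag{1}$$

More generally, let $f$ be a gamble, and let $\lambda\ge0$ be a likelihood function with $p[\lambda]>0$ for some $p\in M$. The posterior lower expectation of $f$ is

$$\underline E_M(f|\lambda)\triangleq\inf_{p\in M:\,p[\lambda]>0}\frac{p[f\lambda]}{p[\lambda]}
=\max\{\mu:p[(f-\mu)\lambda]\ge0\text{ for all }p\in M\}. \tag{2}$$

Ordinary evidence is the case in which $\lambda$ is an indicator. Upper expectations are obtained by changing the sign of $f$.

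### 3.3. Coherent Approximation

Consider a deterministic procedure that receives a network, an accuracy $\epsilon$ and a query, and returns a lower and an upper probability. We call it *coherent* if, for every network and every $\epsilon$, there is a credal set $M$ such that the procedure returns exactly $\underline p_M(\mathbf q|\mathbf e)$ and $\overline p_M(\mathbf q|\mathbf e)$ for all queries.

The set $M$ may depend on the network and on $\epsilon$, but not on the query. The procedure has no memory of earlier queries, and it need not construct $M$.

## 4. Exact Inference in a Nearby Model

In this section we enlarge the strong extension slightly, and show that posterior expectations in the enlarged model can be computed to exponentially small error.

### 4.1. The Soft Extension

The cone of gambles dual to $S$ is cut out by the exponentially many inequalities $p_\sigma[g]\ge0$. We replace them by a single inequality, which penalizes a selection when its expected loss is large compared with its expected net gain.

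Fix an integer $s\ge2$. For $w\in\mathbb R$ and $v\ge0$, let

$$\psi(w,v)\triangleq\begin{cases}w-w\,e^{v/w-s}&\text{if }w>0,\\0&\text{if }w=v=0,\\-\infty&\text{otherwise.}\end{cases}$$

Equivalently,

$$\psi(w,v)=\inf_{z\ge0}\big\{w-e^{z-s}\big(v+(1-z)w\big)\big\}. \tag{3}$$

For $w>0$ this is the inequality $e^y\ge e^z(1+y-z)$ at $y=v/w$, and the infimum is attained at $z=v/w$. For $w=v=0$ every $z$ gives zero. In the remaining cases, let $z\to\infty$.

Given a gamble $g$, we write $u_\sigma\triangleq p_\sigma[g^+]$, $v_\sigma\triangleq p_\sigma[g^-]$ and $w_\sigma\triangleq p_\sigma[g]=u_\sigma-v_\sigma$, and define

$$F(g)\triangleq\sum_\sigma\psi(w_\sigma,v_\sigma).$$

As functions of $g$, the quantity $w_\sigma$ is linear and $v_\sigma$ is convex. By (3), each term of $F$ is an infimum of continuous, concave and positively homogeneous functions of $g$. Hence $F$ is upper semicontinuous and positively homogeneous, and

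$$F(g+h)\ge F(g)+F(h). \tag{4}$$

Moreover, $F(g)=(1-e^{-s})\pi[g]$ for $g\ge0$, and $F(-1)=-\infty$. Thus $\{g:F(g)\ge0\}$ is a cone as in (D2). We call the corresponding credal set $M_s$ the *soft extension of order $s$*. By (D2) and (2),

$$\mu\le\underline E_{M_s}(f|\lambda)\iff F\big((f-\mu)\lambda\big)\ge0. \tag{5}$$

**Proposition 3.** *For every credal network, $S\subseteq M_s\subseteq S_{1/s}$.*

*Proof.* If $F(g)\ge0$, no term is $-\infty$, so $p_\sigma[g]\ge0$ for all $\sigma$. This gives the first inclusion. If $g$ is $(1/s)$-safe, then $v_\sigma\le sw_\sigma$ for all $\sigma$, so every term of $F(g)$ is nonnegative. The second inclusion follows from Lemma 1. □

The soft extension also respects the graph: given the parents of a variable, information about its other non-descendants is epistemically irrelevant to it.

**Proposition 4.** *Let $f$ be a gamble on a variable $X$, and let $\mathbf y$ be a configuration of its parents. Let $\lambda\ge0$ be a function of the non-descendants of $X$ that vanishes unless the parents equal $\mathbf y$, with $\pi[\lambda]>0$. Then $\underline E_{M_s}(f|\lambda)$ is the same for all such $\lambda$.*

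*Proof.* For a table $k\in K_X$, write $k_{\mathbf y}$ for the distribution of $X$ given $\mathbf y$. If $\sigma$ selects $k$, then $p_\sigma[h\lambda]=p_\sigma[\lambda]\,k_{\mathbf y}[h]$ for every gamble $h$ on $X$. Furthermore, $p_\sigma[\lambda]$ does not depend on the table selected at $X$. By the homogeneity of $\psi$,

$$F\big((f-\mu)\lambda\big)=\frac{\pi[\lambda]}{|K_X|}\sum_{k\in K_X}\psi\big(k_{\mathbf y}[f-\mu],\,k_{\mathbf y}[(f-\mu)^-]\big).$$

The sign of this expression does not depend on $\lambda$, and the claim follows from (5). □

### 4.2. Computing Posterior Expectations

The function $\psi$ is singular at $w=0$. The next lemma shows that gambles with $F(g)\ge0$ stay an inverse polynomial relative distance away from the singularity. This is why cells of inverse polynomial diameter suffice.

**Lemma 5.** *Let $L\ge b$ be an integer and $\tau\triangleq2s+6L$. Suppose that, for all $\sigma$, we have $u_\sigma\le2^L$ and either $v_\sigma=0$ or $v_\sigma\ge2^{-L}$. If $F(g)\ge0$, then $v_\sigma\le\tau w_\sigma$ for all $\sigma$.*

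*Proof.* Since $F(g)$ is finite, each $\sigma$ has $w_\sigma>0$ or $w_\sigma=v_\sigma=0$. Suppose that $z=v_\sigma/w_\sigma>\tau$ for some $\sigma$. Using $e^{z/2}>z$, we get

$$w_\sigma e^{z-s}=\frac{v_\sigma e^{z-s}}{z}>2^{-L}e^{z/2-s}>2^{-L}e^{3L}>2^{2L}.$$

The sum of the $w_\sigma$ over all selections is at most $2^{b+L}\le2^{2L}$. Hence $F(g)<0$, a contradiction. □

Call a nonnegative function on $\Omega$ *factorized* if it is given as a product of rational potentials, one over each family.

**Lemma 6.** *Let $g^+$ and $g^-$ be factorized, let $L$ be the total size in bits of their factors and the network, and let $t$ be a positive integer. In time polynomial in $L$, $s$ and $t$, we can either correctly report that $F(g)<0$, or compute a rational number within $2^{-t}$ of $F(g)$.*

*Proof.* Write $g^+=\prod_Xu_X$ and $g^-=\prod_Xv_X$. For each $X$, form the list of pairs $(k\times u_X,\,k\times v_X)$ with $k\in K_X$. The outcome of a selection $\sigma$ is then $(u_\sigma,v_\sigma)$, and these numbers satisfy the bounds required in Lemma 5. With $\tau$ as in that lemma, apply Proposition 2 with

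$$\eta=\frac1{4\tau+2},\qquad J=33\tau+t,\qquad d=J^2 .$$

For a representative $(u_0,v_0)$, put $w_0=u_0-v_0$. Representatives are actual outcomes. So if one of them has $v_0>\tau w_0$, Lemma 5 allows us to report that $F(g)<0$.

Assume now that $0\le v_0\le\tau w_0$ in every cell. If $w_0=0$, all outcomes in the cell are $(0,0)$, and the cell contributes nothing to $F(g)$. If $w_0>0$, let $(u,v)$ be an outcome in the cell and $w=u-v$. Then

$$|w-w_0|\le\eta(u_0+v_0)=\eta(w_0+2v_0)\le w_0/2 .$$

In particular $w>0$, and $z\triangleq v/w\le4\tau$.

We approximate $\psi$ on the cell by one polynomial in $(u,v)$. First let

$$\tilde z\triangleq\frac v{w_0}\sum_{j<J}\Big(1-\frac w{w_0}\Big)^j=z\Big(1-\Big(1-\frac w{w_0}\Big)^J\Big).$$

Then $|\tilde z-z|\le4\tau2^{-J}$, and both $z-s$ and $\tilde z-s$ lie in $[-6\tau,6\tau]$. On that interval, the polynomial $\exp_J(y)\triangleq\sum_{j<J}y^j/j!$ differs from $e^y$ by at most

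$$e^{6\tau}\frac{(6\tau)^J}{J!}\le e^{6\tau}\Big(\frac{6e\tau}{J}\Big)^J\le e^{6\tau}2^{-J}.$$

Therefore $P(u,v)\triangleq w-w\exp_J(\tilde z-s)$ satisfies

$$|P(u,v)-\psi(w,v)|\le w\,(4\tau+1)\,e^{6\tau}\,2^{-J}.$$

The polynomial $P$ has degree at most $J^2$, and its rational coefficients can be computed from $w_0$ in polynomial time. Its sum over the cell is obtained exactly from the moments. We return the total over all cells. Since $\sum_\sigma w_\sigma\le2^{2L}$, the error is at most $2^{2L}(4\tau+1)e^{6\tau}2^{-J}\le2^{13\tau-J}\le2^{-t}$. □

**Theorem 7.** *Consider a network of bounded treewidth and bounded number of states. Let $f$ be a rational gamble on one family, and let $\lambda$ be factorized with $\pi[\lambda]>0$. Then $\underline E_{M_s}(f|\lambda)$ can be computed within $2^{-t}$ in time polynomial in the input size, $s$ and $t$.*

*Proof.* Let $L$ be the input size, $\mu^*\triangleq\underline E_{M_s}(f|\lambda)$ and $g_\mu\triangleq(f-\mu)\lambda$. Both parts of $g_\mu$ are factorized. Also, $F(\lambda)=(1-e^{-s})\pi[\lambda]\ge2^{-L-1}$.

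We bisect the interval $[\min f,\max f]$. At the midpoint $\mu$, apply Lemma 6 to $g_\mu$ with error $\xi=2^{-t-L-3}$. If it reports $F(g_\mu)<0$ or returns a number below $-\xi$, then $\mu^*<\mu$ by (5), and $\mu$ becomes the right endpoint. Otherwise $F(g_\mu)\ge-2\xi$, and (4) gives

$$F\big(g_\mu+2^{-t-1}\lambda\big)\ge-2\xi+2^{-t-1}F(\lambda)\ge0 .$$

Hence $\mu^*\ge\mu-2^{-t-1}$, and $\mu$ becomes the left endpoint.

After $L+t+2$ rounds the interval has length at most $2^{-t-1}$, and its left endpoint is within $2^{-t}$ of $\mu^*$. Every midpoint has $O(L+t)$ bits. □

Some restriction on $f$ is necessary. For isolated vacuous binary variables, $S$ is the set of all mass functions and has no proper enlargement, and the lower expectation of $(\sum_ia_iX_i-c)^2$ decides Subset Sum.

## 5. Coherent FPTAS

Theorem 7 gives numbers that are exponentially close to coherent ones, but the final rounding can still break coherence. In this section we remove this defect. We subtract an exponentially small multiple of a Euclidean norm from $F$. The resulting curvature leaves enough room to round the answer to each query independently.

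Let $0<\epsilon\le1$, and put

$$s\triangleq\lceil2/\epsilon\rceil,\qquad\delta\triangleq\frac{2^{-b}}{8(s+1)},\qquad\zeta\triangleq2^{-4b-3}.$$

Write $\langle g,h\rangle\triangleq\pi[gh]$ and $\|g\|\triangleq\sqrt{\langle g,g\rangle}$, and let $\Omega^+$ be the support of $\pi$.

**Lemma 8.** *Every $(2/s)$-safe gamble $g$ satisfies $F(g)\ge4\delta\|g\|$.*

*Proof.* For each $\sigma$ we have $v_\sigma\le sw_\sigma/2$. Hence $\psi(w_\sigma,v_\sigma)\ge(1-e^{-s/2})w_\sigma\ge w_\sigma/2$, and $p_\sigma[|g|]=w_\sigma+2v_\sigma\le(s+1)w_\sigma$. Summing over $\sigma$ gives $F(g)\ge\pi[|g|]/(2s+2)$. The nonzero values of $\pi$ are at least $2^{-b}$, so $\|g\|^2\le2^b\pi[|g|]^2$. The claim follows. □

A *box* is an event $A=\prod_XA_X$, where $A_X$ is a set of states of $X$. A query determines two disjoint boxes $A=\{Q=\mathbf q,\ \mathbf e\}$ and $B=\{Q\ne\mathbf q,\ \mathbf e\}$. For any disjoint boxes whose union is possible, define

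$$U_M(A,B)\triangleq\sup\Big\{\frac{p(A)}{p(A)+p(B)}:p\in M,\ p(A\cup B)>0\Big\}.$$

Then $\overline p_M(\mathbf q|\mathbf e)=U_M(A,B)$ and $\underline p_M(\mathbf q|\mathbf e)=1-U_M(B,A)$. It therefore suffices to assign an answer to every such ordered pair of boxes.

If $\pi(A)=0$, we answer $0$. If $p_\sigma(A)>0=p_\sigma(B)$ for some $\sigma$, we answer $1$. We call these pairs *trivial*. Their answers are correct for every $M$ with $S\subseteq M\subseteq S_\epsilon$. They can be recognized from the representatives given by Proposition 2 with $\eta=1/2$, because an outcome has the same zero entries as its representative.

For a nontrivial pair, let $R$ be the largest ratio $p_\sigma(A)/p_\sigma(B)$ over the selections with $p_\sigma(B)>0$. Then $2^{-b}\le R\le2^b$. For $r\ge0$, put $g_r\triangleq rI_B-I_A$.

**Lemma 9.** *For a nontrivial pair, we can find in time polynomial in $b$ and $s$ a rational $r$ such that $R<r<(1+2/s)R$ and*

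$$\delta\|g_r\|\le F(g_r)\le(1+\zeta)\,\delta\|g_r\|. \tag{6}$$

*Proof.* Let $\varphi(r)\triangleq F(g_r)-(1+\zeta/2)\delta\|g_r\|$. This function equals $-\infty$ for $r\le R$, is finite and continuous for $r>R$, and tends to $-\infty$ as $r$ decreases to $R$. For $r\ge(1+2/s)R$ the gamble $g_r$ is $(2/s)$-safe, so $\varphi(r)\ge2\delta\|g_r\|$ by Lemma 8. Also, $\|g_r\|\ge\sqrt{\pi(A)}\ge2^{-b}$. With $\xi\triangleq\zeta\delta2^{-b}/6$, it thus suffices to find $r$ with $|\varphi(r)|\le3\xi$.

We maintain an interval $[r_0,r_1]$ with $\varphi(r_0)<0$ and $\varphi(r_1)>\xi$, starting from $[0,2^{b+1}]$. Both parts of $g_r$ are factorized, and $\|g_r\|^2=r^2\pi(B)+\pi(A)$ is given by ordinary variable elimination. So at the midpoint, Lemma 6 either shows that $\varphi$ is negative or lets us estimate it within $\xi$. If the estimate lies in $[-2\xi,2\xi]$, we stop. In every other case the midpoint replaces one of the endpoints.

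It remains to bound the number of rounds. The function $\varphi$ has a zero $r^*\in(r_0,r_1)$. For $r\in[r^*,r_1]$, inequality (4) gives $F(g_r)\ge F(g_{r^*})\ge0$. Lemma 5 with $L=b+1$ then bounds every ratio $z_\sigma=v_\sigma/w_\sigma$ by $\tau=2s+6b+6$. Selections with $p_\sigma(B)=0$ contribute nothing to $F(g_r)$. The term of any other selection has derivative in $r$ equal to

$$p_\sigma(B)\big(1+(z_\sigma-1)e^{z_\sigma-s}\big)\le1+\tau e^\tau .$$

Since $\|g_r\|$ increases with $r$, we obtain $\xi<\varphi(r_1)\le2^b(1+\tau e^\tau)(r_1-r_0)$. The interval halves in each round, so there are $O(b+s)$ rounds. □

Pairs that differ only on impossible configurations must receive identical answers. To ensure this, we *trim* a box $A$ by deleting from each $A_X$ the states $\mathbf x$ with $\pi(A\cap\{X=\mathbf x\})=0$. This takes polynomial time, because $\pi$ is factorized. The result is the smallest box containing $A\cap\Omega^+$. It has the same intersection with $\Omega^+$ as $A$, and is determined by that intersection.

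The full procedure is as follows. Answer trivial pairs as above. For any other pair, trim both boxes, run the deterministic algorithm of Lemma 9 on the trimmed pair, and answer $r/(1+r)$.

**Theorem 10.** *For networks of bounded treewidth and bounded number of states, this procedure is a coherent FPTAS. It runs in time polynomial in $b$ and $1/\epsilon$, and there is a polytope $M$ with $S\subseteq M\subseteq S_\epsilon$ such that its answer to every pair $(A,B)$ is exactly $U_M(A,B)$.*

*Proof.* The running time follows from Lemma 9. For each nontrivial trimmed pair $(A,B)$, let $g=g_r$ be the gamble found by that lemma. We construct a mass function $p_g\in S_\epsilon$ that gives expectation zero to $g$, and nonnegative expectation to the gambles of all other pairs.

Let $z_\sigma=v_\sigma/w_\sigma$ be the ratios of $g$, with $z_\sigma=0$ when $v_\sigma=w_\sigma=0$. Define the linear functional

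$$\nu(h)\triangleq\sum_\sigma\Big(p_\sigma[h]-e^{z_\sigma-s}\big(-p_\sigma[hI_A]+(1-z_\sigma)\,p_\sigma[h]\big)\Big).$$

We have $-p_\sigma[hI_A]\le p_\sigma[h^-]$, with equality for $h=g$. So (3) gives $\nu(h)\ge F(h)$ for all $h$, and $\nu(g)=F(g)$. Now put

$$\nu'(h)\triangleq\nu(h)-\frac{F(g)}{\|g\|^2}\,\langle g,h\rangle .$$

Then $\nu'(g)=0$. For every $(2/s)$-safe gamble $h$, the Cauchy–Schwarz inequality, (6) and Lemma 8 give

$$\nu'(h)\ge F(h)-2\delta\|h\|\ge2\delta\|h\|. \tag{7}$$

Indicators are safe, so $\nu'$ gives positive weight to each configuration in $\Omega^+$. By its definition, it gives weight zero to all others. Hence $\nu'$ is a positive multiple of the expectation under a mass function $p_g$ with support $\Omega^+$. By (7) and Lemma 1, $p_g\in S_{2/s}\subseteq S_\epsilon$.

Let $g'$ be the gamble of a different nontrivial trimmed pair. The two pairs differ on $\Omega^+$. Thus there is $\mathbf x\in\Omega^+$ at which $g$ and $g'$ have different signs, counting zero as a sign. Since $2^{-b}\le r\le2^{b+1}$ and $\pi(\Omega)\le2^b$, every nonzero value of $g/\|g\|$ has absolute value at least $2^{-3b/2-1}$. The same holds for $g'$. The configuration $\mathbf x$ alone therefore gives

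$$\Big\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\Big\|^2\ge2^{-b}\,2^{-3b-2}=2\zeta ,$$

that is, $\langle g,g'\rangle\le(1-\zeta)\|g\|\|g'\|$. Applying (6) to both gambles, we get

$$\nu'(g')\ge\delta\|g'\|-(1+\zeta)(1-\zeta)\,\delta\|g'\|\ge0 .$$

Let $M$ be the convex hull of all the $p_\sigma$ and all the $p_g$. It is a polytope, and $S\subseteq M\subseteq S_\epsilon$. Fix a nontrivial trimmed pair with gamble $g=rI_B-I_A$. We have just shown that every $p_{g'}$ gives $g$ nonnegative expectation, and so does every $p_\sigma$, because $r>R$. Hence $p(A)\le r\,p(B)$ throughout $M$. Equality holds at $p_g$, which gives $A\cup B$ positive probability. It follows that $U_M(A,B)=r/(1+r)$.

All elements of $M$ vanish outside $\Omega^+$, so trimming does not affect $U_M$. Thus every answer is exact for $M$, and the approximation guarantee is (1). □

## 6. Hardness

The models constructed above exceed the strong extension, and their elements need not factorize according to $\mathcal G$. In this section we show that neither feature can be avoided.

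By *ternary polytrees* we mean singly connected networks with at most three states and four parents per variable. Their treewidth is at most four. A *surrogate* assigns to each such network a credal set $M$ in which all queries are defined. It is *tractable* if $\overline p_M(\mathbf q|\mathbf e)$ can be computed within $2^{-t}$ in time polynomial in $b$ and $t$. It is *$C$-accurate* if $\overline p_S/C\le\overline p_M\le C\,\overline p_S$ for all queries. For fixed $s$, the soft extension is a tractable $(1+1/s)$-accurate surrogate.

We reduce from Product Partition, which is NP-complete [17]: given integers $a_1,\dots,a_m\ge2$, decide whether they can be split into two groups of equal product. Let $a\triangleq\prod_ia_i$, and for $\mathbf d\in\{0,1\}^m$ let

$$\kappa(\mathbf d)\triangleq\prod_{i:d_i=0}a_i+\prod_{i:d_i=1}a_i\le2a .$$

Let $\kappa^*$ be the minimum of $\kappa$. The instance is positive exactly when $(\kappa^*)^2=4a$.

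Our network has two modes, chosen by evidence. In one mode it computes $\kappa$, as in [14]. In the other it tests whether the imprecise variables equal a given $\mathbf d$. The tests force any accurate model to contain, for every $\mathbf d$, a distribution almost concentrated on $\mathbf d$. Put

$$\xi\triangleq\frac1{20a},\qquad\rho\triangleq\frac{\xi}{6\lceil C\rceil},\qquad\theta\triangleq\frac\rho{2m}.$$

The network has the following variables, where $i=1,\dots,m$.

(i) A binary root $D_i$ with two tables, $p(D_i=1)=\theta$ and $p(D_i=1)=1-\theta$. Every other variable has a single table.

(ii) A root $Y_i$ with states $0,1,*$ of probabilities $1/4,1/4,1/2$.

(iii) A binary root $T_i$ with $p(T_i=1)=1/a_i$, and a uniform binary root $Z_0$.

(iv) A variable $Z_i\in\{0,1,\dagger\}$ with parents $Z_{i-1},D_i,Y_i,T_i$. It equals $\dagger$ if $Y_i=1-D_i$, or if $Y_i=*$, $D_i=Z_{i-1}$ and $T_i=0$. Otherwise it equals $Z_{i-1}$.

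(v) A binary child $V$ of $Z_m$, equal to $1$ exactly when $Z_m\ne\dagger$.

(vi) A binary child $W$ of $V$, with $p(W=1|V=0)=1$ and $p(W=1|V=1)=\rho$.

All the $p_\sigma$ have the same support, so every possible observation has positive lower probability, as assumed in [15].

Write $D$ and $Y$ for the vectors of the $D_i$ and $Y_i$, and $Y=*$ for the event that every $Y_i$ equals $*$. When $Y=\mathbf d$, we have $V=1$ exactly when $D=\mathbf d$. When $Y=*$ and $D=\mathbf d$, we have $V=1$ exactly when $T_i=1$ for all $i$ with $d_i=Z_0$. Under the tables in (iii), this last event has probability $\kappa(\mathbf d)/(2a)$.

Call a mass function $p$ *sound* if $p(Y=*)>0$ and the following conditions hold.

**(S1)** $\big|\,p(V=1\mid Y=*)-\sum_{\mathbf d}p(D=\mathbf d)\,\kappa(\mathbf d)/(2a)\,\big|\le\xi$.

**(S2)** $p(V=1\mid Y=\mathbf d,W=1)\;p(D\ne\mathbf d)\le2\rho$ for every $\mathbf d$ for which the conditional probability is defined.

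**Lemma 11.** *Suppose that $M$ is $C$-accurate for this network and is the closed convex hull of a set of sound mass functions. Then an estimate of $\overline p_M(V=0\mid Y=*)$ within $2\xi$ determines $\kappa^*$.*

*Proof.* A conditional probability of a mixture is a convex combination of those of its components. So an upper posterior probability over $M$ is the supremum over the sound generators. By (S1),

$$\overline p_M(V=0\mid Y=*)\le1-\kappa^*/(2a)+\xi .$$

Let $\mathbf d$ minimize $\kappa$, and let $\sigma$ give each event $D_i=d_i$ probability $1-\theta$. Then $y\triangleq p_\sigma(D=\mathbf d)\ge1-\rho/2$, and

$$p_\sigma(V=1\mid Y=\mathbf d,W=1)=\frac{\rho y}{\rho y+1-y}\ge\frac12. \tag{8}$$

By accuracy, some generator $p$ gives this query probability at least $1/(3C)$. Then (S2) yields $p(D\ne\mathbf d)\le6C\rho\le\xi$, and (S1) yields

$$p(V=0\mid Y=*)\ge1-\kappa^*/(2a)-2\xi .$$

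The estimate therefore gives $\kappa^*/(2a)$ within $4\xi<1/(4a)$. This determines the integer $\kappa^*$. □

Call $(\mathbf q,\mathbf e)$ an *input query* if $Q$ has a single table, and $\mathbf e$ assigns all parents of $Q$ and no descendant of $Q$. By the Markov condition, $\overline p_S(\mathbf q|\mathbf e)$ is then simply an entry of that table.

**Theorem 12.** *Fix $C\ge1$ and $\gamma>0$. Unless P=NP, no tractable $C$-accurate surrogate for ternary polytrees satisfies*

$$\overline p_M(\mathbf q|\mathbf e)\le\big(1+2^{-b^\gamma}\big)\,\overline p_S(\mathbf q|\mathbf e)$$

*for all input queries.*

*Proof.* Suppose that such a surrogate exists. Let $n$ be the number of variables of the network above, let $k_{\min}$ be its least positive table entry, and put $\beta\triangleq\xi k_{\min}/(8n)$. Add isolated uniform binary variables until $2^{-b^\gamma}\le\beta$. Polynomially many suffice, and we marginalize them out in what follows. We show that every $p\in M$ is sound.

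Order the variables topologically, with $D$ first. Every configuration of $D$ is possible. Let $\mathbf e$ be a possible configuration of an initial segment containing $D$, with $p(\mathbf e)>0$. Let $k$ be the distribution that the table of the next variable assigns given $\mathbf e$. By hypothesis, $p(\mathbf q|\mathbf e)\le(1+\beta)k(\mathbf q)$ for every state $\mathbf q$. Summing this over the other states gives $p(\mathbf q|\mathbf e)\ge k(\mathbf q)-\beta$. Hence

$$\Big(1-\frac\xi{8n}\Big)k(\mathbf q)\le p(\mathbf q|\mathbf e)\le\Big(1+\frac\xi{8n}\Big)k(\mathbf q).$$

In particular, every extension $(\mathbf e,\mathbf q)$ of positive probability under $p$ is possible, so the argument continues along the ordering.

Let $p'$ be the product of the marginal of $p$ on $D$ with the tables of the other variables. By the chain rule, $(1-\xi/8)\,p'\le p\le e^{\xi/8}p'$. So $p$ and $p'$ have the same support, and their conditional probabilities agree within a factor $1+\xi$.

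Under $p'$, the vector $D$ is independent of the other roots, and $p'(Y=*)>0$. Thus $p'$ satisfies (S1) with error zero. By the formula in (8), with $y=p(D=\mathbf d)$, it also satisfies (S2) with $\rho$ in place of $2\rho$. It follows that $p$ is sound.

By tractability and Lemma 11, we can now decide Product Partition in polynomial time. □

**Corollary 13.** *Fix $C\ge1$. Unless P=NP, no coherent polynomial-time procedure for ternary polytrees always returns an upper probability between $\overline p_S/C$ and $\overline p_S$.*

*Proof.* The credal sets witnessing its coherence would form a surrogate excluded by Theorem 12. □

Thus, unless P=NP, the scheme of [15] cannot be made coherent by any polynomial-time modification that keeps its one-sided guarantee.

One might still hope to change the local sets slightly, so that exact inference in the new credal network becomes easy. The last result excludes this. The reason is that the parity of independent biased coins is almost unbiased, so a network can undo perturbations of its own tables. Such extraction fails when the coins may be slightly dependent [18], as they may be in the soft extension.

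**Theorem 14.** *Fix $1\le C<2$. Unless P=NP, there is no tractable $C$-accurate surrogate for ternary polytrees in which every $M$ is the closed convex hull of mass functions that factorize according to $\mathcal G$.*

*Proof.* Choose $\ell=O(\log a)$ such that $(m+1)\big(\ell(C-1)^\ell+2^{-\ell}\big)\le\xi$. We change how the variables in (iii) are generated. A *coin* is a new uniform binary root. A *parity bit* is the sum modulo two of $\ell$ coins, computed by a chain of deterministic binary variables. No coin is used twice.

Let $Z_0$ be a parity bit. Let $T_i$ indicate that an integer whose binary digits are $\ell$ new parity bits is smaller than $\lfloor2^\ell/a_i\rfloor$. This comparison is computed by another binary chain, starting from the least significant digit. The result is a ternary polytree of polynomial size. Lemma 11 still applies, since (8) does not depend on how $Z_0$ and the $T_i$ are generated.

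Suppose that the surrogate exists, and let $p\in M$ factorize according to the DAG. We show that $p$ is sound. By accuracy, a query with upper probability zero in $S$ has upper probability zero in $M$. Induction along a topological ordering then shows that $p$ vanishes on impossible configurations. So all deterministic relations hold under $p$, and $V=0$ implies $W=1$.

The roots are independent under $p$. The states $0$ and $1$ of $Y_i$ each have probability at most $C/4<1/2$, so $p(Y=*)>0$. Each side of a coin has probability at most $C/2$, so its bias $|p(0)-p(1)|$ is at most $C-1$. Biases multiply under parity, so each parity bit has bias at most $(C-1)^\ell$. By the choice of $\ell$, the distribution of $(Z_0,T_1,\dots,T_m)$ is within total variation distance $\xi$ of the one in (iii). This vector, $D$ and $Y$ are independent, and (S1) follows.

If $p(V=1)=0$, then (S2) is immediate. Otherwise, accuracy gives $\rho'\triangleq p(W=1|V=1)\le C\rho\le2\rho$. Given $V$, the variable $W$ is independent of all the others. With $y=p(D=\mathbf d)$, the left-hand side of (S2) is therefore

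$$\frac{\rho'y\,(1-y)}{\rho'y+1-y}\le\rho'\le2\rho .$$

Thus $p$ is sound, and Lemma 11 again decides Product Partition in polynomial time. □

## 7. Conclusion

We showed that accuracy, coherence and polynomial running time can be achieved together when updating credal networks of bounded treewidth and bounded number of states. Although exact inference in the strong extension is NP-hard, the strong extension lies within any prescribed factor of a larger credal set whose posterior probabilities can be computed exactly in polynomial time. Unless P=NP, such a set has to relax the numbers of the network and give up strong independence. The soft extension shows that epistemic irrelevance can nevertheless be retained.

The results are theoretical. Our algorithms inherit the large exponents of [15] and store many moments for each cell, and we have not implemented them. Moreover, exact epistemic irrelevance (Proposition 4) and exact rational answers (Theorem 10) are proved for two different credal sets. We do not know whether one tractable model can have both properties.
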